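\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\1{\mathbf{1}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}
\title{On Stationarity and Mixing of Categorical Time Series Models:\\ A One-Step Contraction Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Fokianos and Truquet that a multinomial logistic time series driven by a contracting latent process has a unique stationary version, which is geometrically $\phi$-mixing. Their coupling argument is replaced by one inequality: if the usual distance $\delta$ between two pasts is changed to $1-e^{-L\delta}$, then a single step of the chain is a strict contraction. This also gives $\psi$-mixing with an explicit rate. We include a brief proof of their second theorem, on finite-order models with exogenous covariates.
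\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the stationarity theory of \citet{FT} for regression models of categorical time series. In these models the vector of conditional log-odds obeys a GARCH-type recursion. Their main theorem, which improved on \citet{MF}, says that contraction of the recursion in the latent variable suffices for existence, uniqueness and geometric $\phi$-mixing of a stationary solution. The feedback from the observations may be arbitrarily strong.

Solving the recursion is elementary, and it turns the model into a chain with complete connections. The difficulty is to show that this chain forgets its past. For that step \citet{FT} rely on \citet{BFG}. Two copies of the chain are coupled maximally, the length of their agreement is compared with an auxiliary Markov chain on the integers, and the return probabilities of the latter are estimated and summed. \citet{T20} and \citet{DNT} extend the theory to latent processes with covariates, again by maximal coupling.

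Geometric loss of memory for such chains is classical, and it can also be derived from the transition operator; see \citet{DF} and \citet{Bowen}. The shortest proofs known to us are of two kinds. \citet{Zw} and \citet{KKM} work with positive functions. They bound the regularity of the logarithm after one step, subtract a constant, bound that regularity again, and iterate the decomposition. \citet{St} and \citet{KLS}, following \citet{HM}, construct couplings to show that a sufficiently high power of the operator contracts a Wasserstein distance, treating close and distant starting points separately. This second approach is the closest to ours.

We show that, for the distance $1-e^{-L\delta}$, the operator itself contracts the Lipschitz seminorm. The verification is one computation, valid for all functions and all pairs of pasts. No coupled process, renewal estimate, cone of functions or distinction of cases is needed. The idea of gaining contraction by a concave change of distance is well established; see \citet{Eb} and \citet{EM}. Total variation bounds of the form $1-e^{-c\delta}$ appear as a hypothesis in \citet{DN} and \citet{DNT}. Our contribution is to use such an expression as the distance, a choice that we have not seen made for these chains. We claim novelty for the proof only.

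Section \ref{sec:chains} proves the contraction inequality and deduces existence, uniqueness and mixing. Section \ref{sec:latent} contains the main result, Theorem \ref{main}. Section \ref{sec:cov} proves Theorem \ref{covar}, on finite-order models with covariates, by a short arrangement of known ideas. Both theorems are numbered as in \citet{FT}. Their results on memory that decays more slowly than geometrically are needed for neither theorem and are not treated here.

\section{Autoregressive models for categorical data}\label{sec:chains}

\subsection{The logistic specification}

Code $N\geq 2$ categories by $E=\{e_1,\ldots,e_{N-1},\mathbf{0}\}\subset\R^{N-1}$, where the $e_j$ are the coordinate vectors, and write $|\cdot|$ for the Euclidean norm. Let $(Y_t)_{t\in\Z}$ be an $E$-valued process adapted to a filtration $(\F_t)_{t\in\Z}$, and put $Y_t^-=(Y_t,Y_{t-1},\ldots)$. In the multinomial logistic model,
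\begin{equation}\label{logit}
\P(Y_t=a\mid\F_{t-1})=F_a(\lambda_t),\qquad
F_a(\lambda)=\frac{e^{\langle a,\lambda\rangle}}{\sum_{b\in E}e^{\langle b,\lambda\rangle}},\qquad a\in E,\ t\in\Z,
\end{equation}
where $\lambda_t$ is an $\F_{t-1}$-measurable vector of $\R^{N-1}$. Its coordinates are the log-odds $\log\{F_{e_j}(\lambda_t)/F_{\mathbf 0}(\lambda_t)\}$, so the conditional law of $Y_t$ determines $\lambda_t$.

\subsection{A contraction result for chains with complete connections}

Here $E$ may be any finite set. Let $\mathcal X$ be the set of pasts $x=(x_1,x_2,\ldots)$ with entries in $E$, and write $ax=(a,x_1,x_2,\ldots)$ for $a\in E$. Fix $\theta\in(0,1)$ and put $\delta(x,y)=\theta^s$, where $s\in\{0,1,\ldots,\infty\}$ is the number of initial coordinates on which $x$ and $y$ agree. Then $(\mathcal X,\delta)$ is a compact metric space, and
\[
\delta(x,y)\leq 1,\qquad \delta(ax,ay)=\theta\,\delta(x,y).
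\]
Let $Q(a\mid x)$ be a probability kernel from $\mathcal X$ to $E$ with the following property.
\begin{description}
\item[Assumption (A)] For some $c\geq0$, we have $Q(a\mid x)\geq e^{-c\delta(x,y)}Q(a\mid y)$ for all $a\in E$ and $x,y\in\mathcal X$.
\end{description}
A \emph{$Q$-chain} is an adapted process with $\P(Y_t=a\mid\F_{t-1})=Q(a\mid Y_{t-1}^-)$ for all $a\in E$ and $t\in\Z$. A stationary $Q$-chain is called a \emph{chain with complete connections}. For a $Q$-chain and a bounded measurable $h:\mathcal X\to\R$, successive conditioning gives
\begin{equation}\label{markov}
\E\bigl[h(Y_{t+n}^-)\mid\F_t\bigr]=T^nh(Y_t^-),\qquad\text{where}\quad Th(x)=\sum_{a\in E}Q(a\mid x)\,h(ax).
\end{equation}
Define
\[
L=\frac{c+1}{1-\theta},\qquad \rho=1-\frac{e^{-L}}{L},\qquad d=1-e^{-L\delta},\qquad
[h]=\sup_{x\neq y}\frac{|h(x)-h(y)|}{d(x,y)}.
\]
Thus $0<\rho<1$ and $c+L\theta=L-1$. Since $d\leq1$, we also have $\sup h-\inf h\leq[h]$.

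\begin{lem}\label{key}
Under Assumption {\bf (A)}, $[Th]\leq\rho\,[h]$.
\end{lem}

\begin{proof}
By scaling, assume $[h]\leq1$. Fix $x\neq y$, and write $\delta=\delta(x,y)$ and $d=d(x,y)$. The numbers $r_a=Q(a\mid x)-e^{-c\delta}Q(a\mid y)$ are nonnegative and sum to $1-e^{-c\delta}$. Moreover $h(ax)-h(ay)\leq1-e^{-L\theta\delta}$, and $h(ax)-Th(y)\leq\sup h-\inf h\leq1$. Hence
\begin{align*}
Th(x)-Th(y)&=e^{-c\delta}\sum_aQ(a\mid y)\bigl\{h(ax)-h(ay)\bigr\}+\sum_ar_a\bigl\{h(ax)-Th(y)\bigr\}\\
&\leq e^{-c\delta}\bigl(1-e^{-L\theta\delta}\bigr)+1-e^{-c\delta}\\
&=1-e^{-(L-1)\delta}=d-e^{-L\delta}\bigl(e^{\delta}-1\bigr).
\end{align*}
This is at most $\rho d$, because $e^{-L\delta}\geq e^{-L}$ and $e^\delta-1\geq\delta\geq d/L$. Exchanging $x$ and $y$ completes the proof.
\end{proof}

The $\phi$-mixing coefficient $\phi(n)$ of a stationary process is the supremum of $|\P(B\mid A)-\P(B)|$ over events $A\in\sigma(Y_t:t\leq0)$ and $B\in\sigma(Y_t:t\geq n)$ of positive probability. Dividing by $\P(B)$ before taking the supremum gives the larger coefficient $\psi(n)$.

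\begin{prop}\label{chain}
Under Assumption {\bf (A)}, a stationary $Q$-chain exists and all $Q$-chains have the same law. This law is ergodic, with $\phi(n)\leq\rho^{n-1}$ and $\psi(n)\leq e^L\rho^{n-1}$ for $n\geq1$.
\end{prop}

\begin{proof}
By {\bf (A)}, each $Q(a\mid\cdot)$ is continuous, so $T$ preserves continuity. Let $\nu$ be a probability measure on the compact space $\mathcal X$. The averages $n^{-1}\sum_{j<n}\nu T^j$ then have a weak limit point, and it is $T$-invariant (the Krylov--Bogolyubov argument). Let $(X_t)_{t\in\Z}$ be the corresponding stationary Markov chain, and let $Y_t$ be the first coordinate of $X_t$. Almost surely $X_t=Y_tX_{t-1}$ for all $t$. Hence $X_t=Y_t^-$, and $(Y_t)$ is a stationary $Q$-chain for its natural filtration.

Next fix $r\geq1$ and $W\subset E^r$. Given the past $x$, the probability that the next $r$ symbols form a word of $W$ is
\[
h(x)=\sum_{w\in W}\prod_{i=1}^rQ(w_i\mid w_{i-1}\cdots w_1x).
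\]
Apply {\bf (A)} to each factor. Since $c(1+\theta+\theta^2+\cdots)\leq L$, we get $h(x)\geq e^{-L\delta(x,y)}h(y)$, that is, $h(y)-h(x)\leq d(x,y)h(y)$. Therefore, whatever the value of $r$,
\begin{equation}\label{start}
[h]\leq\sup h\leq\min\{1,\;e^L\inf h\}.
\end{equation}
By Lemma \ref{key}, the interval $I_n$ with endpoints $\inf T^{n-1}h$ and $\sup T^{n-1}h$ has length at most $\rho^{n-1}[h]$.

Now take any $Q$-chain and let $B_t=\{(Y_t,\ldots,Y_{t+r-1})\in W\}$. By \eqref{markov},
\[
\P(B_t\mid\F_{t-n})=T^{n-1}h(Y_{t-n}^-)\in I_n,\qquad\text{and so}\qquad\P(B_t)\in I_n,\qquad n\geq 1.
\]
Letting $n\to\infty$ shows that $Q$ determines $\P(B_t)$, which proves uniqueness. Taking $t=n$, and using \eqref{start} together with $\inf h\leq\P(B_n)$, gives
\[
\bigl|\P(B_n\mid\F_0)-\P(B_n)\bigr|\leq\rho^{n-1}\min\{1,\;e^L\,\P(B_n)\}\quad\text{a.s.}
\]
As $r$ and $W$ vary, the events $B_n$ form an algebra generating $\sigma(Y_t:t\geq n)$. The inequality is preserved under monotone limits, so it holds on this $\sigma$-field. Both mixing bounds follow, and a mixing process is ergodic.
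\end{proof}

\subsection{Application to multinomial logistic models}

\begin{cor}\label{logistic}
Let $g:\mathcal X\to\R^{N-1}$ satisfy $|g(x)-g(y)|\leq C_g\,\delta(x,y)$. Then the kernel $Q_g(a\mid x)=F_a(g(x))$ satisfies {\bf (A)} with $c=2C_g$, so Proposition \ref{chain} applies to it.
\end{cor}

\begin{proof}
Every $a\in E$ has $|a|\leq1$. Replacing $\lambda$ by $\lambda'$ therefore multiplies the numerator and the denominator of $F_a$ by factors lying between $e^{-|\lambda-\lambda'|}$ and $e^{|\lambda-\lambda'|}$. Thus $F_a(\lambda)\geq e^{-2|\lambda-\lambda'|}F_a(\lambda')$.
\end{proof}

\section{Models driven by a latent process}\label{sec:latent}

Let $p,q\geq1$ and $f:\R^{(N-1)p}\times E^q\to\R^{N-1}$. We now require the log-odds in \eqref{logit} to obey
\begin{equation}\label{rec}
\lambda_t=f(\lambda_{t-1},\ldots,\lambda_{t-p},V_t),\qquad V_t=(Y_{t-1},\ldots,Y_{t-q}),\qquad t\in\Z.
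\end{equation}
A \emph{solution} is a process $((Y_t,\lambda_t))_{t\in\Z}$ satisfying \eqref{logit} and \eqref{rec}. Uniqueness always means uniqueness in law.

\subsection{The main result}

For $v\in E^q$ and $u=(u_1,\ldots,u_p)$ with blocks $u_i\in\R^{N-1}$, set
\[
G_v(u)=\bigl(f(u,v),u_1,\ldots,u_{p-1}\bigr),\qquad G_{v_1\cdots v_s}=G_{v_1}\circ\cdots\circ G_{v_s}.
\]
With $\Lambda_t=(\lambda_t,\ldots,\lambda_{t-p+1})$, equation \eqref{rec} reads $\Lambda_t=G_{V_t}(\Lambda_{t-1})$. Let $\|\cdot\|$ be any norm on $\R^{(N-1)p}$, scaled so that $|u_1|\leq\|u\|$.

\begin{theo}\label{main}
Assume that every $G_v$ is $K$-Lipschitz and that, for some integer $k\geq1$ and some $\kappa\in(0,1)$, every composition $G_{v_1\cdots v_k}$ is $\kappa$-Lipschitz.
\begin{enumerate}
\item For each sequence $\mathbf v=(v_1,v_2,\ldots)$ in $E^q$, the limit $H(\mathbf v)=\lim_{s\to\infty}G_{v_1\cdots v_s}(u)$ exists and is the same for all $u$. The map $H$ is bounded and, for some $C>0$,
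\[
\|H(\mathbf v)-H(\mathbf v')\|\leq C\sum_{j\geq1}\kappa^{j/k}\,\1_{v_j\neq v_j'}.
\]
\item Let $H_1$ be the first block of $H$, and define $g$ by $g(Y_{t-1}^-)=H_1(V_t,V_{t-1},\ldots)$. Then $g$ satisfies the hypothesis of Corollary \ref{logistic} with $\theta=\kappa^{1/k}$. For a process satisfying \eqref{logit}, the following are equivalent:
\begin{enumerate}
\item $(Y_t)$ is a $Q_g$-chain, that is, $\lambda_t=g(Y_{t-1}^-)$ a.s.\ for every $t$;
\item \eqref{rec} holds and $(\lambda_t)_{t\leq0}$ is bounded in probability.
\end{enumerate}
In particular, the stationary solutions are exactly the chains with complete connections associated with $g$, paired with their log-odds.
\item There is a unique strictly stationary solution. Its component $(Y_t)$ is $\phi$-mixing, and even $\psi$-mixing, at a geometric rate. The joint process $((Y_t,\lambda_t))_{t\in\Z}$ is ergodic.
\end{enumerate}
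\end{theo}

\begin{proof}
Put $\theta=\kappa^{1/k}$ and $M=\max\{1,K/\theta\}^k$. If $s=ik+\ell$ with $0\leq\ell<k$, then $\kappa^iK^\ell\leq M\theta^s$. Hence
\begin{equation}\label{lip}
\|G_{v_1\cdots v_s}(u)-G_{v_1\cdots v_s}(u')\|\leq M\theta^s\|u-u'\|,\qquad s\geq0,
\end{equation}
where the empty composition is the identity.
\begin{enumerate}
\item Choose $\beta>\max_v\|G_v(0)\|$. By \eqref{lip}, $\|G_{v_1\cdots v_{s+1}}(0)-G_{v_1\cdots v_s}(0)\|\leq M\beta\theta^s$. So the limit exists for $u=0$ and has norm at most $R=M\beta/(1-\theta)$. By \eqref{lip} again, every $u$ gives the same limit. Continuity of the maps $G_v$ yields
\begin{equation}\label{shift}
H(\mathbf v)=G_{v_1\cdots v_s}\bigl(H(v_{s+1},v_{s+2},\ldots)\bigr),
\end{equation}
and therefore
\begin{equation}\label{holder}
\|H(\mathbf v)-H(\mathbf v')\|\leq2MR\,\theta^s\qquad\text{whenever } v_j=v_j'\text{ for all } j\leq s.
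\end{equation}
Take $s+1$ to be the first index at which $\mathbf v$ and $\mathbf v'$ differ. This gives the stated bound with $C=2MR/\theta$.

\item If two pasts agree on $s$ initial coordinates, then their first $\max\{s-q+1,0\}$ windows of length $q$ agree. By \eqref{holder}, the hypothesis of Corollary \ref{logistic} holds with $C_g=2MR\,\theta^{1-q}$.

Put $\Lambda_t^*=H(V_t,V_{t-1},\ldots)$. By \eqref{shift}, $\Lambda_t^*=G_{V_t}(\Lambda_{t-1}^*)$. In particular, block $i+1$ of $\Lambda_t^*$ is block $i$ of $\Lambda_{t-1}^*$, so that $\Lambda_t^*=(g(Y_{t-1}^-),\ldots,g(Y_{t-p}^-))$. Thus (a) says that $\Lambda_t=\Lambda_t^*$ for all $t$, which implies (b). Conversely, under (b), inequality \eqref{lip} gives
\[
\|\Lambda_t-\Lambda_t^*\|\leq M\theta^s\bigl(\|\Lambda_{t-s}\|+R\bigr).
\]
The right side tends to zero in probability as $s\to\infty$, and (a) follows. The last assertion holds because a stationary sequence is bounded in probability.

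\item By point 2, existence, uniqueness and the mixing bounds are those given by Corollary \ref{logistic}. The pair $(Y_t,\lambda_t)=(Y_t,g(Y_{t-1}^-))$ is a fixed measurable function of $Y_t^-$, so it inherits the ergodicity of $(Y_t)$.\qedhere
\end{enumerate}
\end{proof}

\begin{Remark}
\citet{FT} assume $\|G_v(u)-G_{v'}(u')\|\leq K(\|u-u'\|+\1_{v\neq v'})$, of which we need only the case $v=v'$. Their point 2 carries no boundedness condition, but their chains with complete connections are stationary by definition, and the statement must be read as one about stationary solutions. Without some such restriction it fails. Indeed, for $N=2$, $p=q=1$ and $f(u,v)=u/2$ we have $g=0$, while independent observations with log-odds $\lambda_t=2^{-t}$ satisfy \eqref{logit} and \eqref{rec}. Condition (b) is the exact restriction needed.
\end{Remark}

\subsection{Linear and non-linear recursions}

Let $f(u,v)=\sum_{i=1}^pA_iu_i+b(v)$, where $b$ is any function on $E^q$, and let $\widetilde A$ be the companion matrix of $A_1,\ldots,A_p$. Every $G_{v_1\cdots v_k}$ is affine with linear part $\widetilde A^k$. Theorem \ref{main} therefore applies when $\widetilde A$ has spectral radius below one.

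Suppose instead that $|f(u,v)-f(u',v)|\leq\sum_{i=1}^p\alpha_i|u_i-u_i'|$, with positive $\alpha_i$ of sum $\alpha<1$. In the norm $\max_i|u_i|$, no $G_v$ increases distances, and the newly created blocks differ by at most $\alpha$ times the initial distance. After $p$ steps all blocks are new, so the theorem applies with $k=p$ and $\kappa=\alpha$. This recovers the two classes of examples in \citet{FT}.

\section{Finite-order models with exogenous covariates}\label{sec:cov}

A finite-state chain with strictly exogenous covariates is a Markov chain in a random environment. \citet{FT} prove its ergodicity by analysing the invariant sets of a skew-product kernel, following \citet{Cog}. Coalescence of random maps gives another short route; see \citet{DT} and \citet{T23}. We use Markov's classical argument of shrinking column ranges (see \citealp{Sen}), and then deduce ergodicity from uniqueness, as do \citet{Kif} and \citet{T21}. For the last step we condition on an invariant event, a standard device for Gibbs measures \citep[Ch.~7 and 14]{Geo}.

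\subsection{A result for finite-state chains}

Let $Z=(Z_t)_{t\in\Z}$ be a stationary process with values in a measurable space, and let $P_z$ be stochastic matrices on a finite set $E$, depending measurably on $z$. The model is
\begin{equation}\label{cond}
\P(Y_t=b\mid\mathcal G_{t-1})=P_{Z_t}(Y_{t-1},b),\qquad\mathcal G_t=\sigma(Z,Y_t^-),\qquad b\in E,\ t\in\Z.
\end{equation}
We make two assumptions.
\begin{description}
\item[(E1)] For some $m\geq1$, all entries of all products $P_{z_1}\cdots P_{z_m}$ are positive.
\item[(E2)] The process $Z$ is ergodic.
\end{description}
\citet{FT} require $Z$ to be mixing. That ergodicity suffices is known; see \citet{Kif} and \citet{T23}.

\begin{theo}\label{covar}
Under {\bf (E1)--(E2)}, exactly one law of $(Y,Z)$ satisfies \eqref{cond} and has the prescribed marginal for $Z$. Under this law, $((Y_t,Z_t))_{t\in\Z}$ is stationary and ergodic.
\end{theo}

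\begin{proof}
For $s<t$ put $\Pi_{s,t}=P_{Z_{s+1}}\cdots P_{Z_t}$, and let $\varepsilon_t>0$ be the least entry of $\Pi_{t-m,t}$. Call $[\min\xi,\max\xi]$ the range of a column vector $\xi$. For any stochastic matrix $P$, the range of $P\xi$ is contained in that of $\xi$. Multiplication by $\Pi_{t-m,t}$ multiplies its length by at most $1-\varepsilon_t$, because each entry of $\Pi_{t-m,t}\,\xi$ is at most $\varepsilon_t\min\xi+(1-\varepsilon_t)\max\xi$.

Fix $t$ and $b$. The ranges $J_s$ of the columns $\Pi_{s,t}(\cdot,b)$ thus decrease as $s\to-\infty$. By H\"older's inequality, stationarity and dominated convergence, their lengths satisfy
\[
\E\,|J_{t-nm}|\leq\E\prod_{j=0}^{n-1}(1-\varepsilon_{t-jm})\leq\E\bigl[(1-\varepsilon_0)^n\bigr]\longrightarrow0 .
\]
So the $J_s$ shrink almost surely to a point $\pi_t(b)$, which is a fixed measurable function of $(Z_t,Z_{t-1},\ldots)$. Every row of $\Pi_{s,t}$ converges to $\pi_t$. Hence $\pi_t$ is a probability vector and $\pi_t=\pi_{t-1}P_{Z_t}$. The distributions
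\begin{equation}\label{law}
\P(Y_s=y_s,\ldots,Y_t=y_t\mid Z)=\pi_s(y_s)\prod_{i=s+1}^tP_{Z_i}(y_{i-1},y_i),\qquad s\leq t,
\end{equation}
are therefore consistent, and Kolmogorov's extension theorem gives a law satisfying \eqref{cond}. It is stationary because \eqref{law} commutes with the shift. Conversely, under \eqref{cond}, the probability $\P(Y_t=b\mid Z)=\E[\Pi_{s,t}(Y_s,b)\mid Z]$ lies in every $J_s$ and so equals $\pi_t(b)$. This forces \eqref{law} and proves uniqueness.

Finally, work on the path space and let $A$ be a shift-invariant event with $\P(A)>0$. The quantity $\E|\1_A-\P(A\mid\mathcal G_t)|$ does not depend on $t$, by stationarity, and it tends to zero as $t\to+\infty$, by martingale convergence. So $A$ belongs to every $\mathcal G_t$ up to null sets, and \eqref{cond} still holds under $\P(\cdot\mid A)$. Also, $\P(A\mid Z)$ is a shift-invariant function of $Z$, hence constant by {\bf (E2)}. Thus $Z$ keeps its law under $\P(\cdot\mid A)$. Uniqueness now gives $\P(\cdot\mid A)=\P$, so $\P(A)=1$.
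\end{proof}

\subsection{Application to logistic autoregression with covariates}

Consider \eqref{logit} with $\F_t=\mathcal G_t$ and with $\lambda_t$ any measurable function of $(Y_{t-1},\ldots,Y_{t-q},Z_t)$. Given $Z$, the windows $(Y_t,\ldots,Y_{t-q+1})$ form a Markov chain on $E^q$. Since every $F_a$ is positive, this chain can move between any two states in $q$ steps, which is {\bf (E1)} with $m=q$. Theorem \ref{covar} then gives a unique solution, stationary and ergodic, for every stationary ergodic covariate process. No boundedness or moment condition is required.

\end{document}
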